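# A Short Proof of the Greedy Guarantee for Compressive Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive summarization can be modeled as maximizing a monotone submodular function $g$, with $g(\emptyset)=0$, over rooted subtrees of bounded length. Sakaue et al. (2018) showed that a greedy algorithm on rooted paths attains a $\frac12(1-e^{-1/\lambda})$-approximation, where $\lambda$ is the largest number of leaves in a sentence tree. Guarantees of this form are usually derived by solving a recurrence for the gap to the optimum. In this paper, we give a proof that needs no recurrence and compares the algorithm with the optimum in just one iteration. It yields the slightly larger ratio $1/(2\lambda+1)$ for the same algorithm under the same assumptions. An example shows that this algorithm admits no guarantee above $1/(2\lambda)$.

## 1 Introduction

Many summarization systems select text by maximizing a monotone submodular function under a length limit. In extractive summarization the selected units are whole sentences, and the problem is submodular maximization with a knapsack constraint (Lin and Bilmes, 2010).

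Compressive summarization also allows parts of sentences, provided that each part is a rooted subtree of the sentence's dependency tree. Sakaue et al. (2018) handled this constraint by selecting rooted paths greedily. Their main theorem gives a $\frac12(1-e^{-1/\lambda})$-approximation when every sentence tree has at most $\lambda$ leaves.

The exponential in this bound suggests that one must track the geometric decay of the gap to the optimum. We show that two linear inequalities suffice.

### 1.1 Our Contribution

We keep the problem and the algorithm of Sakaue et al. (2018) and change only the analysis.

1. We prove their theorem by examining the iteration with the smallest gain-to-cost ratio, up to the first rejection of a path. The proof (Appendix A) invokes no external result.
2. The proof gives the ratio $1/(2\lambda+1)$, which exceeds $\frac12(1-e^{-1/\lambda})$ for every $\lambda\ge1$.
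3. We show that the algorithm's worst-case ratio is at most $1/(2\lambda)$, even for linear objective functions.

### 1.2 Related Work

The gap recurrence goes back to Nemhauser et al. (1978). Under a knapsack constraint, it is combined with a comparison against a single element, which pays for the element that does not fit (Wolsey, 1982; Khuller et al., 1999; Leskovec et al., 2007). We retain that comparison. For more general costs, Iyer and Bilmes (2013) and Zhang and Vorobeychik (2016) obtained bi-criterion guarantees.

The closest technique to ours is the threshold argument for streaming algorithms (Badanidiyuru et al., 2014; Yu et al., 2016; Huang et al., 2017). Elements above a threshold have large total value if they fill the budget, while elements below it can add little. In particular, Yu et al. (2016) obtain $1/(1+2d)-\epsilon$ for $d$ knapsack constraints. Similarly, Feldman et al. (2020, Theorem 7) sum a constant lower bound on the greedy ratios to reprove the $\frac12$-guarantee for the augmented greedy algorithm of Yaroslavtsev et al. (2020).

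These results concern other algorithms and additive costs, but the threshold idea is theirs. We observe that a run of the path-based algorithm supplies its own threshold, and that this threshold is enough for the full theorem.

### 1.3 Overview of Our Approach

Let $F$ be the value of the output and $L$ the length limit. Let $\rho$ be the smallest ratio selected up to and including the first rejection. The paths selected by then have combined length above $L$ and value at most $2F$, so $\rho L\le 2F$.

In the iteration that attains $\rho$, no path offers more than $\rho$ per unit length. An optimal summary is a union of paths whose lengths sum to at most $\lambda L$. Its value is therefore at most $F+\rho\lambda L\le(2\lambda+1)F$.

## 2 Submodularity

Let $V$ be a finite set. Throughout, $g:2^V\to\mathbb R$ satisfies $g(\emptyset)=0$ and is

- *monotone*: $g(S_1)\le g(S_2)$ whenever $S_1\subseteq S_2$;
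- *submodular*: $g(S_1\cup S_2)+g(S_1\cap S_2)\le g(S_1)+g(S_2)$ for all $S_1,S_2$.

Write $g(S_1\mid S):=g(S\cup S_1)-g(S)$. Apply submodularity to $S\cup S_1$ and $S\cup S_2$. Their intersection contains $S$, so monotonicity gives

$$g(S_1\cup S_2\mid S)\le g(S_1\mid S)+g(S_2\mid S). \tag{1}$$

## 3 Problem Statements

The input consists of disjoint rooted *sentence trees* $T_1,\dots,T_N$, whose vertices together form $V$. Attaching their roots to a dummy root $\mathbf r$ gives the *document tree* $\mathbf T$. Each $v\in V$ has a length $\ell_v\ge0$, and $L\ge0$ is the length limit.

The *submodular tree knapsack problem* asks for a set $S\subseteq V$ maximizing $g(S)$ such that $\sum_{v\in S}\ell_v\le L$ and $S\cup\{\mathbf r\}$ is a subtree of $\mathbf T$.

A *leaf* is a vertex without children. We denote by $\lambda\ge1$ the largest number of leaves in any $T_i$.

## 4 Proposed Analysis

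We first recall the reformulation and the algorithm of Sakaue et al. (2018). We then state the guarantee and compare its proof with the usual one.

### 4.1 Problem Reformulation

Let $\mathcal P$ consist of the paths from $\mathbf r$ to vertices of $V$ that have total length at most $L$. For $X\subseteq\mathcal P$, let $V_X\subseteq V$ be the set of vertices on paths of $X$, and put

$$f(X):=g(V_X),\qquad c(X):=\sum_{v\in V_X}\ell_v.$$

Rooted subtrees are exactly the unions of rooted paths, so the problem becomes

$$\underset{X\subseteq\mathcal P}{\text{maximize}}\ \ f(X)\qquad\text{subject to}\ \ c(X)\le L. \tag{2}$$

We identify a path $p$ with $\{p\}$ and write $+$ and $-$ for union and difference. The *marginal gain* of $p$ is $f(p\mid X):=f(X+p)-f(X)$, and its *marginal cost* is $c(p\mid X):=c(X+p)-c(X)$. Both are nonnegative, and $c(p\mid X)\le c(p)$.

For all $X,Q\subseteq\mathcal P$ and $p\in\mathcal P$, we have

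$$f(X+p)\le f(X)+f(p), \tag{3}$$

$$f(Q)\le f(X+Q)\le f(X)+\sum_{q\in Q}f(q\mid X). \tag{4}$$

Here (3) is (1) with $S=\emptyset$, and (4) follows from monotonicity and repeated use of (1) with $S=V_X$.

### 4.2 Greedy Algorithm

**Algorithm 1** Greedy (Sakaue et al., 2018)

1. Set $U\leftarrow\mathcal P$ and $X\leftarrow\emptyset$.
2. While $U\ne\emptyset$:
   - *Select* $p\in U$ with the largest ratio $f(p\mid X)/c(p\mid X)$.
   - If $c(X+p)\le L$, set $X\leftarrow X+p$. Otherwise $p$ is *rejected*.
   - Set $U\leftarrow U-p$.
3. Let $\hat p$ maximize $f(p)$ over $p\in\mathcal P$.
4. Return as $Y$ whichever of $X$ and $\{\hat p\}$ has the larger value.

Ties are broken arbitrarily. As usual, $a/0=+\infty$ for $a>0$, while $0/0$ may be given any value. If $\mathcal P$ is empty, the output is $\emptyset$.

**Theorem 1.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $X^*$ be optimal for (2). The output $Y$ of Algorithm 1 satisfies*

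$$f(Y)\ \ge\ \frac{1}{2\lambda+1}\,f(X^*)\ \ge\ \frac12\left(1-e^{-1/\lambda}\right)f(X^*).$$

*Proof.* Given in Appendix A. □

The inequality between the outer terms is Theorem 1 of Sakaue et al. (2018). The gain in the constant is modest: it is $1/3$ against about $0.316$ for $\lambda=1$, and negligible for large $\lambda$. For large $\lambda$, no analysis can do much better.

**Proposition 2.** *For every integer $\lambda\ge1$ and every $\epsilon>0$, there is an instance with parameter $\lambda$, positive integer lengths, and a monotone linear objective function on which Algorithm 1 returns $Y$ with $f(Y)<\left(\frac1{2\lambda}+\epsilon\right)f(X^*)$.*

*Proof.* Given in Appendix B. □

### 4.3 Relation with Existing Work

Sakaue et al. (2018) defer their proof to an appendix that was not part of the text available to us. We therefore compare with the shortest form of the standard argument that we know, adapted to paths. A compact knapsack version appears in Baliga et al. (2026, Proposition 7).

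Let $\Delta_j$ be the gap between $f(X^*)$ and the value of the first $j$ selected paths, and let $c_j$ be the marginal cost of the $j$-th. The standard argument compares with $X^*$ in every iteration $j\le t$, where iteration $t$ makes the first rejection. It rearranges each comparison into a contraction of the gap, checks signs so that the contractions can be multiplied, and estimates the product:

$$\Delta_j\le\Bigl(1-\frac{c_j}{\lambda L}\Bigr)\Delta_{j-1},\qquad \Delta_t\le\Delta_0\prod_{j=1}^t\Bigl(1-\frac{c_j}{\lambda L}\Bigr)\le e^{-1/\lambda}\Delta_0.$$

Our proof replaces these steps with one observation: if every gain is at least $\rho$ times its cost, then the same holds for the totals. The exponential enters only afterwards, to confirm that the new constant implies the old one.

Both arguments use (3), (4), and the leaf count in Lemma 3 of Appendix A. That count is the natural source of the parameter $\lambda$ of Sakaue et al. (2018), and we claim no novelty for it.

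When every sentence tree is a single vertex, (2) is submodular maximization with an ordinary knapsack constraint. Finer analyses beat $1/3$ in that special case. Wolsey (1982) obtains about $0.358$, and Baliga et al. (2026) determine the exact ratio, about $0.429$, with computer assistance.

## 5 Conclusion and Discussion

We proved the guarantee of the path-based greedy algorithm without a recurrence, and placed its worst-case ratio between $1/(2\lambda+1)$ and $1/(2\lambda)$. We have not determined the exact ratio within this interval. Our proof ignores all iterations after the first rejection, and a sharper analysis may need to use them.

## References

Ashwinkumar Badanidiyuru, Baharan Mirzasoleiman, Amin Karbasi, and Andreas Krause. 2014. Streaming submodular maximization: Massive data summarization on the fly. In *Proceedings of KDD*.

Kundan Baliga, Aiden Xie, and Aditya Byju. 2026. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

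Moran Feldman, Zeev Nutov, and Elad Shoham. 2020. Practical budgeted submodular maximization. arXiv:2007.04937.

Chien-Chung Huang, Naonori Kakimura, and Yuichi Yoshida. 2017. Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. In *Proceedings of APPROX/RANDOM*, pages 11:1–11:14.

Rishabh Iyer and Jeff Bilmes. 2013. Submodular optimization with submodular cover and submodular knapsack constraints. In *Proceedings of NIPS*, pages 2436–2444.

Samir Khuller, Anna Moss, and Joseph S. Naor. 1999. The budgeted maximum coverage problem. *Information Processing Letters* 70(1):39–45.

Jure Leskovec, Andreas Krause, Carlos Guestrin, Christos Faloutsos, Jeanne VanBriesen, and Natalie Glance. 2007. Cost-effective outbreak detection in networks. In *Proceedings of KDD*, pages 420–429.

Hui Lin and Jeff Bilmes. 2010. Multi-document summarization via budgeted maximization of submodular functions. In *Proceedings of NAACL-HLT*, pages 912–920.

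George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14(1):265–294.

Shinsaku Sakaue, Tsutomu Hirao, Masaaki Nishino, and Masaaki Nagata. 2018. Provable fast greedy compressive summarization with any monotone submodular function. In *Proceedings of NAACL-HLT*, pages 1737–1746.

Laurence A. Wolsey. 1982. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research* 7(3):410–425.

Grigory Yaroslavtsev, Samson Zhou, and Dmitrii Avdiukhin. 2020. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *Proceedings of AISTATS*. arXiv:1910.05646.

Qilian Yu, Easton Li Xu, and Shuguang Cui. 2016. Streaming algorithms for news and scientific literature recommendation: Submodular maximization with a $d$-knapsack constraint. arXiv:1603.05614.

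Haifeng Zhang and Yevgeniy Vorobeychik. 2016. Submodular optimization with routing constraints. In *Proceedings of AAAI*.

## Appendix

### A Proof of Theorem 1

**Lemma 3.** *There is $Q\subseteq\mathcal P$ with $f(Q)=f(X^*)$ and $\sum_{q\in Q}c(q)\le\lambda L$.*

*Proof.* Let $Q$ consist of the inclusion-maximal paths of $X^*$, so that $V_Q=V_{X^*}$. Extend each path of $Q$ down to a leaf. Two paths that extend to the same leaf are nested, and hence equal. Thus at most $\lambda$ paths of $Q$ enter any one sentence tree, and each vertex of $V_{X^*}$ lies on at most $\lambda$ of them. Therefore $\sum_{q\in Q}c(q)\le\lambda c(X^*)\le\lambda L$. □

*Proof of Theorem 1.* If no path is rejected, the loop ends with $X=\mathcal P$ and $Y$ is optimal. Otherwise, let $p$ be the first rejected path and $A$ the value of $X$ at that time, so that $c(A)\le L<c(A+p)$.

Consider the paths selected up to and including $p$. Among those selected with positive marginal cost ($p$ is one), take one whose ratio at selection was smallest. Let $\rho\in[0,\infty)$ be that ratio, and let $B$ be the value of $X$ when that path was selected.

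Each path considered has marginal gain at least $\rho$ times its marginal cost, trivially so if the cost is zero. These gains sum to $f(A+p)$, and these costs sum to $c(A+p)$. By (3),

$$\rho L\le\rho\,c(A+p)\le f(A+p)\le f(A)+f(p)\le2f(Y). \tag{5}$$

When the ratio $\rho$ was selected, no path had yet been rejected, so $U=\mathcal P-B$. The greedy rule therefore gives

$$f(q\mid B)\le\rho\,c(q\mid B)\le\rho\,c(q)\qquad\text{for all }q\in\mathcal P. \tag{6}$$

This includes the case $c(q\mid B)=0$, where a positive gain would make $q$ a member of $U$ with infinite ratio.

Take $Q$ from Lemma 3. By (4), (6), and (5),

$$f(X^*)=f(Q)\le f(B)+\sum_{q\in Q}f(q\mid B)\le f(Y)+\rho\lambda L\le(2\lambda+1)f(Y).$$

To compare the two constants, put $u=1/(2\lambda)$ in $\ln\frac{1+u}{1-u}=2\left(u+\frac{u^3}{3}+\cdots\right)>2u$. This gives $e^{-1/\lambda}>\frac{2\lambda-1}{2\lambda+1}$, that is, $\frac12(1-e^{-1/\lambda})<\frac1{2\lambda+1}$. □

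### B Proof of Proposition 2

Fix an integer $m\ge1$ and set $L=2(m+\lambda)$. Let $g(S)$ be the total weight of $S$ in the following three sentence trees.

- Each of $T_1$ and $T_2$ has a root of length $m$ and weight $0$. The root has $\lambda$ children, each a leaf of length $1$ and weight $m+1$.
- $T_3$ is a single vertex of length $m+2\lambda+1$ and weight $m+2\lambda+2$.

The path to $T_3$ is feasible and is the only path with initial ratio above $1$, so it is added first. The remaining budget is $m-1$, and every other path is rejected. The same path is also the best single path, so $f(Y)=m+2\lambda+2$.

The trees $T_1$ and $T_2$ together have length $L$ and weight $2\lambda(m+1)$. Hence

$$\frac{f(Y)}{f(X^*)}\le\frac{m+2\lambda+2}{2\lambda(m+1)},$$

and the right-hand side tends to $1/(2\lambda)$ as $m\to\infty$. □
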